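# The Mixing Time of Reversible Jump MCMC for the Deconvolution of Filtered Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Andrieu, Barat, and Doucet proposed a reversible jump sampler for detecting pulses at the output of an RC circuit. Their theorem gives geometric convergence from almost every starting point, at an unspecified rate. We determine the worst-case mixing time of this sampler up to polynomial factors. The sampler is taken with the corrected birth ratio, on unlabelled configurations of full rank. For every record of $T$ samples satisfying a weakened form of the original hypothesis, the mixing time is $e^{\Delta}(TS)^{O(1)}$. Here $S$ is a ratio of total to residual energy, and $\Delta$ is the critical depth of the three-dimensional posterior density of the noise variance and the two hyperparameters. When these three parameters are known, mixing is polynomial for all data. When they are not, it can take $(TS)^{\Theta(T)}$ iterations, although the same moves can be reorganized to sample the posterior in polynomial time.

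**Index Terms**—Canonical paths, deconvolution, mixing time, reversible jump MCMC, uniform ergodicity.

## I. INTRODUCTION

Radiation detectors, seismic sensors, and neural recordings all produce noisy superpositions of pulses whose number and positions are unknown. Reversible jump Markov chain Monte Carlo (MCMC) [7] is a standard tool for the Bayesian analysis of such signals. Overlapping pulses can be explained in many competing ways, so it is far from clear how long the chain must be run.

Andrieu, Barat, and Doucet [1] designed such a sampler for neutron detection. Their Theorem 1 asserts geometric convergence from almost every initial state, with a rate and a state-dependent constant that are not evaluated. Geometric ergodicity of birth–death samplers goes back to [5]. Qin [14] proves it for a general class of trans-dimensional chains and bounds the rate by within-model and between-model spectral quantities. He notes that these are hard to compute and that sharp estimates remain open for most practical algorithms. Polynomial bounds are known for related problems. They cover discrete variable selection under conditions on the design and the signal [17], repulsive pair potentials below an activity threshold [6], and hierarchical models with conditionally independent groups under assumptions on the data-generating process [2]. None of these applies to the posterior of [1].

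We prove upper and lower bounds on the mixing time that match up to polynomial factors. The upper bound holds from every initial state. No sparsity, separation of the pulses, or correct specification of the model is assumed. The bounds show that competition between pulse configurations can cause a superpolynomial slowdown only if it creates a deep valley in the posterior of three scalar parameters.

The main step joins any two configurations by sweeping a short "wall" of auxiliary pulses across the record. The wall decouples the past from the future and never worsens the fit. This construction adapts the canonical paths of [9] and their cut-width form [4]. The fact that a spike splits an autoregressive fit is used for dynamic programming in [11]. Here the wall must also respect a global rank constraint and be moved with the continuous proposals of [1]. The critical depth comes from simulated annealing [8], and conditioning on hyperparameters is in the spirit of the decomposition methods of [2], [13], [15].

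Section II describes the model. Section III gives the algorithm and the convergence theorems, and Section IV applies them. Section V concludes. Notation and the proofs of the theorems are in Appendices A and B.

## II. THE DECONVOLUTION PROBLEM

### A. Observations and Priors

Time is measured in sampling periods. The record is $y=(y_0,\dots,y_n)$, with $n=T-1\ge1$ and $n\le T_{obs}\le T$. A pulse is a pair $u=(t,\tau)\in U=(0,T_{obs})\times(0,\tau_{\max})$. Its response in a circuit of time constant $\kappa$ is
$$h_i(u)=\kappa^{-1}\int_{(t,t+\tau)\cap(0,i)}e^{-(i-r)/\kappa}\,dr,\qquad 0\le i\le n .$$
A configuration $x$ is a set of $k=|x|$ pulses, and $H_x$ is the matrix of their responses. The model is $y\sim\mathcal N(H_xa,\sigma^2I)$.

The priors are those of [1]. The number $k$ is Poisson($\Lambda$) truncated at $n$, the pulses are uniform on $U$, and
$$a\sim\mathcal N\big(0,\sigma^2\delta^2(H_x^{\mathsf T}H_x)^{-1}\big),\qquad \sigma^2\sim\mathcal{IG}(\upsilon_0/2,\gamma_0/2),$$
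$$\delta^2\sim\mathcal{IG}(\alpha,\beta),\qquad \Lambda\sim\mathcal Ga(1/2+\varepsilon_1,\varepsilon_2),$$
with $\upsilon_0,\gamma_0,\varepsilon_1\ge0$ and $\alpha,\beta,\varepsilon_2>0$.

The prior density [1, eq. (2)] contains the factor $|H_x^{\mathsf T}H_x|^{1/2}$. This factor vanishes on a set of positive measure, for example when two pulses lie between the same two sampling instants. We therefore work on the set $\mathcal X$ of configurations for which $H_x$ has full column rank.

### B. Posterior Distribution

Write $g=\delta^2$, $\omega=\sigma^{-2}$, $s=g/(1+g)$, and $N=T+\upsilon_0$. Let $f(x)$ be the squared norm of the projection of $y$ on the columns of $H_x$, and put
$$D_0=\gamma_0+\|y\|^2,\qquad D=D(x,g)=D_0-sf(x).$$
Let $\eta=(\log\omega,\log g,\log\Lambda)$. With respect to the Lebesgue–Poisson measure $\nu$ of Appendix A and $d\eta$, the posterior density on $\mathcal X\times\mathbb R^3$ is
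$$p(x,\eta)\propto \omega^{N/2}e^{-\omega D/2}\,(1+g)^{-k/2}g^{-\alpha}e^{-\beta/g}\,\frac{\Lambda^{k+1/2+\varepsilon_1}e^{-\varepsilon_2\Lambda}}{|U|^k\sum_{l\le n}\Lambda^l/l!}.\tag{1}$$
We denote the marginal density of $\eta$ by $p(\eta)$. The conditional law of $x$ is
$$\mu_\eta(dx)\propto\lambda^{|x|}e^{\omega sf(x)/2}\,\mathbb 1_{\mathcal X}(x)\,\nu(dx),\qquad\lambda=\frac{\Lambda}{|U|\sqrt{1+g}}.\tag{2}$$

Our only assumption on the data is
$$\gamma_0+y_0^2>0.\tag{A}$$
Every response has $h_0=0$, and $n$ suitable pulses span all vectors with this property. The hypothesis of [1, Th. 1], that $y$ is in the span of no configuration, is thus equivalent to $y_0\ne0$ and implies (A). We set
$$S=D_0/(\gamma_0+y_0^2),\qquad P=TS\ge2 .$$

## III. BAYESIAN COMPUTATION

### A. The Sampler

The state is $z=(x,g,\Lambda)$, and $\pi$ denotes its posterior law. One iteration, with kernel $K=MG$, has two steps.

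*Step $M$.* Let $b_k=\frac12\min\{1,\Lambda/(k+1)\}$ for $k<n$, $b_n=0$, and $d_k=\frac12\min\{1,k/\Lambda\}$.

1. With probability $b_k$, propose adding a uniform pulse $u$. Accept with probability $\min\{1,r\}$, where
$$r=\big(D(x,g)/D(x+u,g)\big)^{N/2}(1+g)^{-1/2}.\tag{3}$$
2. With probability $d_k$, propose deleting a uniformly chosen pulse, and use the reciprocal ratio.
3. Otherwise perform a sweep. Visit the pulses in uniformly random order, and update first $t$ and then $\tau$ by random walk Metropolis steps for $\pi$. The increments have fixed centred Gaussian laws, or finite mixtures of such laws.

Proposals outside $\mathcal X$ are rejected. A sweep has probability $1-b_k-d_k\ge1/(2(k+1))\ge 1/(2T)$.

*Step $G$.* Draw $\omega\sim\mathcal Ga(N/2,D/2)$, and then $a$ from its conditional law. With $Q=\omega\|H_xa\|^2$, draw $g\sim\mathcal{IG}(k/2+\alpha,Q/2+\beta)$. Draw $\Lambda$ from its conditional law given $k$.

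*Remark 1:* This is the kernel [1, eq. (10)] on unlabelled configurations, with one correction. The ratio printed in [1, eq. (6)] has an extra factor $1/(k+1)$. Roodaki, Bect, and Fleury [16] showed that it must be removed for the intended posterior to be invariant.

### B. Rate of Convergence

Define
$$t_{\rm mix}=\min\{i:\ \sup_z\|K^i(z,\cdot)-\pi\|_{TV}\le1/4\},$$
where the supremum is over all states. The *critical depth* $\Delta$ is the infimum of the $d\ge0$ such that any two points $\eta,\eta'\in\mathbb R^3$ are joined by a continuous path on which
$$p\ge e^{-d}\min\{p(\eta),p(\eta')\}.$$
Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\kappa$, $\tau_{\max}$, the prior constants, and the random walk laws, and never on $T$ or $y$.

**Theorem 1:** For every $T\ge2$ and every record satisfying (A),
$$P^{-C}e^{\Delta}\le t_{\rm mix}\le P^{C}e^{\Delta},\qquad \Delta\le CT\log P .$$

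*Proof:* See Appendix B.

The usual submultiplicativity of total variation distances [12, Ch. 4] gives the following replacement for [1, Th. 1].

**Corollary 1:** Under (A), for every initial state $z$ and every $i$,
$$\|K^i(z,\cdot)-\pi\|_{TV}\le2\exp(-iP^{-C}e^{-\Delta}).$$
If the superlevel sets of $p(\eta)$ are path connected, then $t_{\rm mix}\le P^C$, however many modes the posterior of the pulses has.

When $\eta$ is known, step $G$ is omitted and the likelihood ratio $(D(x,g)/D(x',g))^{N/2}$ is replaced by $e^{\omega s(f(x')-f(x))/2}$. Call the resulting kernel $M_\eta$. It preserves $\mu_\eta$.

**Theorem 2:** Let $P_\eta=T(1+g)(\Lambda+\Lambda^{-1})$. For all $y$ and $\eta$, the norm of $M_\eta$ on mean-zero functions in $L^2(\mu_\eta)$ is at most $1-P_\eta^{-C}$. Its worst-case mixing time is at most $P_\eta^C(1+\omega\|y\|^2)$.

*Proof:* See Appendix B.

*Remark 2:* The norm bound in Theorem 2 involves neither the data nor the noise level.

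## IV. APPLICATIONS

Put $q=e^{-1/\kappa}$ and $m=\lceil\tau_{\max}\rceil$. For $1\le j\le n$, *cell* $j$ is the interval $(j-1,j)$. A pulse *meets* a cell if $(t,t+\tau)$ intersects it. The vector
$$\phi(u)=\big(h_j(u)-qh_{j-1}(u)\big)_{1\le j\le n}$$
is positive on the cells met by $u$ and zero elsewhere. These cells are consecutive, and there are at most $m+1$ of them. A *spike* in cell $j$ is a pulse in
$$U_j=(j-1,j-\tfrac12)\times(0,\min\{\tfrac12,\tau_{\max}\}).$$
Its vector $\phi$ is a multiple of the basis vector $e_j$.

Let $V(x)$ be the span of the $\phi(u)$, $u\in x$. Then
$$\|y\|^2-f(x)=y_0^2+\min\Big\{\sum_{j\ge1}(y_j-\hat y_j)^2:\ \hat y_0=0,\ (\hat y_j-q\hat y_{j-1})_j\in V(x)\Big\}.\tag{4}$$
Thus $f$ is a nondecreasing function of the subspace $V(x)$, and we also write it as $f(V)$.

### A. Records on Which the Sampler Is Slow

Theorem 1 gives $t_{\rm mix}\le P^{CT}$. One large pulse followed by many smaller ones attains this order.

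**Proposition 1:** For all large $T$ and all $A\ge T$, there is a record with $y_0=1$ and $cA^4\le S\le CA^4$ for which $t_{\rm mix}\ge P^{cT}$.

*Proof:* Let $l=\lfloor T/2\rfloor$, $v_1=A^2$, $v_2=\dots=v_l=A$, and $v_j=0$ for $j>l$. Set $y_0=1$ and $y_i=\sum_{j\le i}v_jq^{i-j}$ for $i\ge1$. Then $A^4\le D_0\le CA^4$.

The posterior probability of $k$ pulses is proportional to
$$Z_k=p_k\,\mathbb E\big[\mathbb 1_{\mathcal X}(x)(1+g)^{-k/2}(D_0/D)^{N/2}\big].$$
Here the $k$ pulses are independent and uniform, $g$ has its prior law, and $p_k$ is the truncated Poisson probability averaged over $\Lambda$. It is at least the corresponding negative binomial probability, so $c^T\le p_k\le1$.

Let $k_*=\lfloor T/(4m+4)\rfloor$. Any $k_*$ pulses miss at least $T/5$ of the first $l$ cells. The filter in (4) has norm at most 2, so the residual is at least $TA^2/20$. Also $D_0/D\le1+g$. Hence
$$Z_{k_*}\le C^T(A^2/T)^{(N-k_*)/2}.$$

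For the lower bounds, restrict $g$ to $[A^4,2A^4]$, which has prior probability at least $A^{-C}$. One spike in cell 1 gives $D\le CTA^2$. One spike in each of the first $l$ cells gives $D\le C$, and this event has probability at least $l!\,(c/T)^l\ge c^T$. Since $2(N-l)\ge N$,
$$\min\{Z_1,Z_l\}\ge c^TA^{-C}(A^2/T)^{N/2}\ge A^{cT}Z_{k_*}.$$
The chain can leave $\{k<k_*\}$ or $\{k>k_*\}$ only through $\{k=k_*\}$. The bottleneck bound (7) and $P\le CA^5$ finish the proof. ∎

### B. Polynomial-Time Sampling for Every Record

The obstruction belongs to the algorithm, and it can be removed without changing the posterior. We use the product estimator of [10].

**Corollary 2:** Under (A), for $0<\epsilon<1/2$, a configuration whose law is within $\epsilon$ of its posterior law in total variation can be generated with $(P/\epsilon)^C$ iterations of kernels $M_\eta$.

*Proof:* Take the box $B$ of Lemma 3 with $L=(C/\epsilon)^C$, so that its complement has posterior probability at most $\epsilon/4$. Divide $B$ into $n_*\le(P/\epsilon)^C$ equal tiles, so small that every $\log p(x,\cdot)$ varies by at most $c\epsilon$ over two adjacent tiles. The mixture of the $\mu_\eta$ at the tile centres, with weights proportional to $p(\eta)$, is then within $\epsilon/2$ of the posterior of $x$.

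For adjacent centres, $p(\eta')/p(\eta)$ is the $\mu_\eta$-mean of the explicit function $p(x,\eta')/p(x,\eta)\in[1/2,2]$. By Theorem 2 and Hoeffding's inequality, $(P/\epsilon)^C$ independent runs of length $(P/\epsilon)^C$ estimate all these ratios to relative error $c\epsilon/n_*$, with probability at least $1-c\epsilon$. Multiply the estimates along a spanning tree to obtain the weights. Draw a centre with these weights, and run $M_\eta$ there once more. ∎

## V. CONCLUSIONS

Under (A), the corrected sampler of [1] is uniformly ergodic, and $\log t_{\rm mix}=\Delta+O(\log(TS))$. Up to polynomial factors, its speed is determined by a density on $\mathbb R^3$. We have not optimized the exponents, so the bounds describe scaling rather than practical run lengths. We have also not determined $\Delta$ for typical records from a given physical source.

## APPENDIX A
## NOTATION

- $x+u$ and $x-v$ denote the addition and removal of a pulse.
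- $\int F\,d\nu=\sum_{k\ge0}\frac1{k!}\int_{U^k}F(\{u_1,\dots,u_k\})\,du_1\cdots du_k$. Thus $\nu(\mathcal X)\le e^{CT}$, and for $F\ge0$,
$$\int\sum_{x'\subset x}F(x',x\setminus x')\,\nu(dx)=\iint F\,d\nu\,d\nu.\tag{5}$$
- For a reversible kernel $R$, $\mathcal E_R(F)=\langle F,F-RF\rangle$ is half the stationary mean square increment of $F$. If $R$ is a positive operator, the spectral theorem gives
$$\max\{\|F-RF\|^2,\ \mathcal E_R(RF)\}\le\mathcal E_R(F)\le\|F\|^2-\|RF\|^2.\tag{6}$$
- If $0<\pi(E)\le1/2$, then
$$t_{\rm mix}\ge\frac{\pi(E)}{4\Pr_\pi(z_0\in E,\ z_1\notin E)}.\tag{7}$$
To see this, start from $\pi$ conditioned on $E$ and take a union bound over the exit time [12, Ch. 7]. Reversibility is not needed.

## APPENDIX B
## PROOFS OF THEOREMS 1 AND 2

The argument has three parts.

1. Lemmas 1 and 2 lead to Proposition 2, a Poincaré inequality for $\mu_\eta$ that does not depend on the data.
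2. Lemmas 3–5 control the hyperparameters and the moves. They lead to the $L^2$ bound of Proposition 3. Lemma 6 handles arbitrary initial states.
3. Proposition 4 converts a valley of $p(\eta)$ into a bottleneck for the pulses.

### A. Fixed Hyperparameters

Fix $\eta$, and write $\mu=\mu_\eta$ and $\chi=\max\{1,1/\lambda\}$. Define
$$\Gamma F(x)=\int_{x+u\in\mathcal X}\big(F(x+u)-F(x)\big)^2du+\sum_{v\in x}\int\big(F(x-v+u)-F(x)\big)^2\,d_1u .$$
The last integral is one-dimensional. It runs over the $u$ that differ from $v$ in one coordinate, by at most $m+1$, and satisfy $V(x-v+u)=V(x)$.

We shall use the following exchange rule. Let $v\in x\in\mathcal X$, and suppose that $V(x)$ contains $e_l$ for every $l$ in a set $I$ of consecutive cells. Let $w$ be a linear form on $V(x)$ with kernel $V(x-v)$. If $u$ meets only cells of $I$, then $V(x-v+u)=V(x)$ when $w(\phi(u))\neq0$, and the replacement is rank deficient otherwise. Moreover,
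$$w(\phi(t,\tau))=\Psi(t+\tau)-\Psi(t),\tag{8}$$
where $\Psi$ is continuous, $\Psi(r)=\text{const}+w(e_l)e^{(r-l)/\kappa}$ on each cell $l\in I$, and $\Psi$ is locally constant elsewhere.

For $-m\le i\le n$, define the *wall* $J_i=\{i+1,\dots,i+m\}\cap[1,n]$. Let $V_{\le i}$ and $V_{>i}$ denote the coordinate projections of a subspace $V$.

**Lemma 1:** Let $-m<i<n$. No pulse meets cells on both sides of $J_i$, so
$$V(x)+\mathbb R^{J_i}=V_{\le i}(x)\oplus\mathbb R^{J_i}\oplus V_{>i+m}(x).$$
On subspaces of this form, $f(V_1\oplus\mathbb R^{J_i}\oplus V_2)=f_1(V_1)+f_2(V_2)$ for some functions $f_1,f_2$.

*Proof:* The first claim holds because a pulse meets at most $m+1$ consecutive cells. In (4), the constraint from $V_1$ involves only the $\hat y_j$ with $j\le i$. The constraint from $V_2$ involves only those with $j\ge i+m$. The wall imposes no constraint, so the minimization separates. ∎

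Let $\xi$ be a uniform spike in cell $j$, and define
$$I_jF(x)=\mathbb E_\xi\Big[\mathbb 1_{\mathcal X}(x+\xi)\big(F(x+\xi)-F(x)\big)^2+\sum_v\big(F(x-v+\xi)-F(x)\big)^2\Big].$$
The sum is over the $v\in x$ that meet cell $j$ and satisfy $V(x-v+\xi)=V(x)$.

**Lemma 2:** $\mu(I_jF)\le C\chi^m\mu(\Gamma F)$.

*Proof:* The first term is at most $C\,\Gamma F$. For the second, fix $v=(t,\tau)$ and $\xi=(t',\tau')$. Go through the cells $l=j+1,\dots,\min\{j+m,n\}$, and add a uniform spike whenever $e_l$ is not yet in the span. Call the result $\tilde x$, and put $u=(t',\tau)$. Consider the path
$$x\to\cdots\to\tilde x\to\tilde x-v+u\to\tilde x-v+\xi\to\cdots\to x-v+\xi,$$
whose final steps remove the added spikes.

We check that the exchange of $v$ for $u$ preserves the span almost surely. We have $V(\tilde x)=V(\tilde x-v)\oplus\mathbb Re_j$. Hence the form $w$, normalized by $w(e_j)=1$, depends only on $\tilde x-v$. Since $\Psi$ is strictly monotone on cell $j$, for each value of $t'+\tau$ at most one $t'$ makes (8) vanish at $u$. The exceptional pairs $(t',\tau)$ therefore form a null set.

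The path has at most $2m+2$ steps, each of which occurs in $\Gamma F$, possibly in the reverse direction. Every configuration $x'$ on it satisfies $V(x')\supset V(x)$ and $|x|\le|x'|\le|x|+m$. By (2), the density of $\mu$ at $x$ is at most $\chi^m$ times its density at $x'$.

It remains to bound how often a step is used. Given a step and its position in the path, one recovers $x$, $v$, and all the spikes by two choices. One designates boundedly many pulses meeting cells $j,\dots,j+m$, and one supplies boundedly many coordinates, each in an interval of bounded length. By linear independence, at most $3m+1$ pulses of a configuration in $\mathcal X$ meet these cells. By (5) and Fubini's theorem, the integrated squared increment of each step is thus at most $C\chi^m\mu(\Gamma F)$. The Cauchy–Schwarz inequality concludes the proof. ∎

**Proposition 2:** For every $y$ and $\eta$, $\operatorname{Var}_\mu F\le CT^2\chi^{3m}\mu(\Gamma F)$.

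*Proof:* We first choose nested subsets $x^{\le i}\subset x$ whose vectors $\phi$, restricted to the cells up to $i$, form a basis of $V_{\le i}(x)$. Start from $x^{\le n}=x$. When coordinate $i$ is dropped, the vectors either stay independent or acquire exactly one linear relation. In the second case, this combination was a nonzero multiple of $e_i$ before the drop, so it involves a pulse that meets cell $i$. Delete the lexicographically first such pulse.

Define $x^{>i}$ symmetrically, starting from $x^{>0}=x$. Set $x^{\le i}=\emptyset$ for $i\le0$ and $x^{>i}=\emptyset$ for $i\ge n$.

For $-m<i<n$, the sets $x^{\le i}$ and $x^{>i+m}$ are disjoint by Lemma 1. Any other pulse of $x$ meets a cell beyond $i$ and a cell not beyond $i+m$, so it meets $J_i$. Counting dimensions in Lemma 1 shows that there are at most $|J_i|$ such *leftover* pulses.

Draw $x$ and $x'$ independently from $\mu$, together with independent uniform spikes $\xi_j$. Define the hybrids
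$$X_i=x'^{\le i}\cup\{\xi_j:j\in J_i\}\cup x^{>i+m},\qquad -m\le i\le n .$$
They belong to $\mathcal X$, with $X_{-m}=x$ and $X_n=x'$. We claim that
$$\operatorname{Law}(X_i)\le C\chi^{2m}\mu.\tag{9}$$

Let $-m<i<n$. Form $\bar X_i$ by interchanging $x$ and $x'$ and using an independent set of spikes. By Lemma 1,
$$f(X_i)+f(\bar X_i)=f(V(x)+\mathbb R^{J_i})+f(V(x')+\mathbb R^{J_i})\ge f(x)+f(x').$$
Also $0\le|X_i|+|\bar X_i|-|x|-|x'|\le2m$. Writing $\mu(\cdot)$ for the density, we obtain
$$\mu(x)\mu(x')\le\chi^{2m}\mu(X_i)\mu(\bar X_i).$$

Multiply by a nonnegative test function of $X_i$ and integrate. Use (5) to split each of $x,x'$ into its left part, right part, and leftovers. The leftovers are at most $m$ points in a region of bounded area, so they contribute a factor $C$. The spikes have bounded densities. Each hybrid splits uniquely into its left part, spikes, and right part, so (5) reassembles the remaining variables into two integrals against $\nu$. The integral over $\bar X_i$ is at most 1. This proves (9).

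Now put
$$X_i^+=x'^{\le i}\cup\{\xi_j:j\in J_i\cup J_{i+1}\}\cup x^{>i+m+1}.$$
Either $X_i^+=X_i$, or $X_i^+$ arises from $X_i$ by an insertion counted in $I_{i+m+1}F$, with a spike independent of $X_i$. The same holds for $X_{i+1}$, with $I_{i+1}F$. By (9) and Lemma 2,
$$\mathbb E\big(F(X_i)-F(X_{i+1})\big)^2\le C\chi^{3m}\mu(\Gamma F).$$
Since $2\operatorname{Var}_\mu F=\mathbb E(F(X_{-m})-F(X_n))^2$, the Cauchy–Schwarz inequality gives the result. ∎

### B. The Upper Bound

For a large number $L$, let $B\subset\mathbb R^3$ be the box defined by
$$\frac1{LD_0}\le\omega\le\frac{LT}{\gamma_0+y_0^2},\qquad\frac1{LT}\le g\le L^2P,\qquad\frac1L\le\Lambda\le LT.$$

**Lemma 3:** For $L\ge C$, the following hold.

(a) From any state, apply $G$ and then draw $\omega$ afresh from its conditional law. The resulting $\eta$ is in $B$ with probability at least $1-CL^{-c}$. The same bound holds for the posterior probability of $B$ given any $x$.

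(b) On $B$, $\|\nabla_\eta\log p(x,\eta)\|\le CLP$ for all $x$.

(c) The value of $\Delta$ is unchanged if the points and paths in its definition are confined to $B$.

*Proof:* (a) The variable $\omega D$ is chi-square with $N$ degrees of freedom, and $\gamma_0+y_0^2\le D\le D_0$. Given $x$ and $\eta$,
$$Q\overset{d}{=}\big\|s\sqrt{\omega f(x)}\,e_1+\sqrt s\,Z\big\|^2,\qquad Z\sim\mathcal N(0,I_k),\tag{10}$$
with $Q=0$ if $k=0$. Hence $\mathbb EQ\le CP$ in step $G$.

The new $g$ equals $(Q/2+\beta)/Y$, with $Y\sim\mathcal Ga(k/2+\alpha,1)$. By monotonicity of likelihood ratios, the new $\Lambda$ lies stochastically between the gamma laws of shape $k+1/2+\varepsilon_1$ and rates $1+\varepsilon_2$ and $\varepsilon_2$. Markov's inequality bounds the upper tails of $Q$ and of all these gamma variables. Their shapes are bounded below, so each is less than $1/L$ with probability at most $CL^{-c}$. The last assertion follows because $G$ preserves $\pi(\cdot\,|x)$.

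(b) The three partial derivatives of $\log p(x,\eta)$ are
$$\frac{N-\omega D}2,\qquad-\frac{ks}2+\frac{\omega f s(1-s)}2-\alpha+\frac\beta g,\qquad k+\frac12+\varepsilon_1-(\varepsilon_2+\theta)\Lambda,$$
for some $\theta\in[0,1]$. Each is at most $CLP$ in absolute value on $B$.

(c) Outside the corresponding ranges, these derivatives point towards the box. For the second derivative, this holds once $\omega$ is in its range. Moving $\omega$, then $g$, then $\Lambda$ to its nearest admissible value therefore never decreases any $p(x,\cdot)$. So every point is joined to $B$ by a path on which $p$ is nondecreasing, and projecting a path onto $B$ does not lower $p$. ∎

From now on, $L$ is a constant for which the probability in (a) is at least $15/16$. On $B$ we then have $\chi\le P^C$.

Divide $B$ into $n_*\le P^C$ equal rectangular tiles of diameter at most $c/P$. Call two points *neighbours* if their tiles coincide or touch. For small $c$, neighbours $\eta,\eta'$ satisfy
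$$\tfrac12\le\frac{p(x,\eta')}{p(x,\eta)}\le2,\qquad\big\|\operatorname{Law}(x,Q\,|\,\eta)-\operatorname{Law}(x,Q\,|\,\eta')\big\|_{TV}\le\tfrac12.\tag{11}$$
Both bounds use (b). The second also uses Pinsker's inequality, since the Gaussian vectors in (10) have relative entropy at most $CP\|\eta-\eta'\|^2$.

**Lemma 4:** For each $x$, any $\eta,\eta'\in B$ are joined by a path in $B$ on which $p(x,\cdot)\ge P^{-C}\min\{p(x,\eta),p(x,\eta')\}$.

*Proof:* The logarithm of (1) is concave in $\log\Lambda$ and in $\log\omega$. From each endpoint, move these two coordinates to their maximizers, which lie in the box. The maximizer in $\Lambda$ depends only on $k$, and the maximizer in $\omega$ is $N/D$. Along this ridge, the density is proportional to
$$D^{-N/2}(1+g)^{-k/2}e^{-\beta/g}\cdot g^{-\alpha}.$$
In the variable $v=\log(1+g)$, both $\log D=\log(D_0-f+fe^{-v})$ and $1/g=1/(e^v-1)$ are convex. The product of the first three factors is therefore log-concave in $v$. The last factor varies by a ratio of at most $P^C$ on $B$. ∎

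In the rest of this subsection, norms are those of $L^2(\pi)$ and expectations refer to the joint posterior. The operator $\Gamma$ acts on the variable $x$.

**Lemma 5:** Let $\mathcal D(F)=\|F\|^2-\|MF\|^2$. Then $\mathbb E[\mathbb 1_B\Gamma F]\le P^C\mathcal D(F)$.

*Proof:* Let $z_0\sim\pi$ and $z_1\sim M(z_0,\cdot)$. Then $\mathcal D(F)=\mathbb E(F(z_1)-MF(z_0))^2$. Let $W$ be the sweep kernel, and put $d=\|F\|^2-\|WF\|^2$. Keeping only the sweeps in this expectation gives
$$d+\|WF-MF\|^2\le2T\,\mathcal D(F).\tag{12}$$

On ordered configurations, a sweep is a product $R_{2n}\cdots R_1$ of single-coordinate kernels, padded with identities. Each $R_l$ is reversible and positive; see [3]. Indeed, the stationary density of an accepted move is a Gaussian mixture kernel times the minimum of two target densities, and both factors are positive semidefinite kernels. Rejections add a nonnegative diagonal term.

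Put $F_0=F$ and $F_l=R_lF_{l-1}$. The function $WF$ is the average of $F_{2n}$ over orderings, so $\|WF\|\le\|F_{2n}\|$. By (6),
$$\sum_l\|F_{l-1}-F_l\|^2\le\sum_l\mathcal E_{R_l}(F_{l-1})\le d .$$
It follows that $\|F-F_l\|^2\le2Td$ for all $l$. Hence $\sum_l\mathcal E_{R_l}(F)\le CT^2d$ and $\|F-WF\|^2\le2Td$.

The coordinate moves in $\Gamma F$ preserve the span, so they are always accepted, and their proposal density is at least $c$. Together with (12), this bounds the second part of $\Gamma F$.

By (12) we also have $\|F-MF\|^2\le CT^2\mathcal D(F)$, and therefore $\mathbb E(F(z_1)-F(z_0))^2\le CT^2\mathcal D(F)$. Since $f$ is monotone, (3) gives $r\ge(1+g)^{-1/2}$. On $B$, every birth into $\mathcal X$ thus has transition density at least $P^{-C}$. This bounds the first part. ∎

**Proposition 3:** The norm of $K$ on mean-zero functions is at most $1-P^{-C}e^{-\Delta}$.

*Proof:* For $F\in L^2(\pi)$, define
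$$\hat F=\mathbb E[F\,|\,x,Q],\qquad\bar F(\eta)=\mathbb E[F\,|\,\eta],\qquad e(\eta)=\mathbb E\big[(\hat F-\bar F(\eta))^2\,\big|\,\eta\big].$$
We have $GF=\mathbb E[\hat F\,|\,z]$. Thus $G$ is reversible and positive, and $\mathcal E_G(F)=\mathbb E(F-\hat F)^2$. Put $\mathcal R(F)=\mathcal E_G(F)+\mathcal D(F)$. Proposition 2 and Lemma 5 give
$$\mathbb E[\mathbb 1_B\operatorname{Var}(F|\eta)]\le P^C\mathcal R(F),\qquad\int_Be\,p\le P^C\mathcal R(F).\tag{13}$$

For neighbours $\eta,\eta'$, integrate
$$(\bar F(\eta)-\bar F(\eta'))^2\le2(\hat F-\bar F(\eta))^2+2(\hat F-\bar F(\eta'))^2$$
against the common part of the two laws in (11). This bounds the left side by $4e(\eta)+4e(\eta')$.

For arbitrary $\eta,\eta'\in B$, Lemma 3(c) provides a chain of distinct touching tiles from $\eta$ to $\eta'$ on which $p\ge ce^{-\Delta}\min\{p(\eta),p(\eta')\}$. Choose a uniform point in each tile and apply the Cauchy–Schwarz inequality:
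$$(\bar F(\eta)-\bar F(\eta'))^2\le Cn_*\Big(e(\eta)+e(\eta')+\frac{n_*e^\Delta\int_Be\,p}{|B|\min\{p(\eta),p(\eta')\}}\Big).$$
Multiply by $p(\eta)p(\eta')$ and integrate over $B^2$. Let $F_B$ be the mean of $F$ given $B$. With (13), we obtain
$$\mathbb E[\mathbb 1_B(F-F_B)^2]\le P^Ce^\Delta\mathcal R(F).$$

To remove the indicator, let $z\sim\pi$ and generate $z'$ and $\eta'$ as in Lemma 3(a). Then
$$\operatorname{Var}_\pi F\le2\,\mathbb E\big[\mathbb 1_B(\eta')(F(z)-F_B)^2\big]\le8\,\mathcal E_G(F)+4\,\mathbb E[\mathbb 1_B(F-F_B)^2]\le P^Ce^\Delta\mathcal R(F).$$
Finally, let $F$ have mean zero and apply this bound to $GF$. By (6), $\mathcal R(GF)\le\|F\|^2-\|KF\|^2$. Therefore
$$\|KF\|^2\le\|GF\|^2\le P^Ce^\Delta\big(\|F\|^2-\|KF\|^2\big).\qquad∎$$

The law of the chain has a singular part as long as an initial coordinate survives. The next lemma controls this part.

**Lemma 6:** There is an $i_0\le P^C$ such that, for every $z$, the law $K^{i_0}(z,\cdot)$ is the sum of a measure of mass at most $1/8$ and a measure bounded by $\exp(P^C)\,\pi$.

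*Proof:* Follow one pulse $v=(t,\tau)$. We show that, from any state, with probability at least $P^{-C}$ it is deleted or has both coordinates overwritten within $C$ iterations.

After any iteration, $g$ and $\Lambda$ are in their ranges with probability at least $15/16$. The following *block* of iterations then has probability at least $P^{-C}$. Births add spikes until the span contains $e_l$ for all cells with $|l-t|\le m+2$, and next a sweep begins with $v$. In the two updates of $v$, any proposal in $U$ with $|t'-t|\le1$ is accepted exactly when (8) is nonzero.

*Overwriting $\tau$.* Let $j$ be the first cell met by $v$ with $w(e_j)\ne0$.

- If $t+\tau\le j-1/2$, every proposal $t'$ with $t'+\tau\in(j-1/2,j)$ is accepted.
- Otherwise, consider proposals $t'\in(t-1/4,t)$, whether accepted or not.

In both cases, with probability at least $c$ the update of $\tau$ begins with $t+\tau>j-3/4$, where $t$ and $j$ now refer to the current pulse. The $\tau'\in(0,\tau_{\max})$ with $t+\tau'\in(j-1,j+1)$ then form an interval of length at least $\min\{1/4,\tau_{\max}\}$. On this interval, (8) is nonzero when $t+\tau'\le j$ and has at most one zero beyond. So, with probability at least $c$, $\tau$ is overwritten by a value at distance at least $c$ from the integers.

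*Overwriting $t$.* Run a second block. The point $t$ now lies in an interval of length at least $c$, contained in $[0,n]$, between consecutive points of $\mathbb Z\cup(\mathbb Z-\tau)$. On this interval, (8) has the form $A_1+A_2e^{t'/\kappa}$ and is nonzero at $t$, so it has at most one zero. Hence $t$ is overwritten with probability at least $c$.

By repetition and a union bound, there is an $i_0\le P^C$ such that, with probability at least $15/16$, every coordinate at time $i_0$ is one of the at most $2Ti_0$ scalar proposals made so far. Each proposal has conditional density at most $C$ given the past. Sum over the assignments of coordinates to distinct proposals. On this event, the law of $x$ then has $\nu$-density at most $k!\,(CTi_0)^{2k}\le P^{CT}$.

Discard also the event that the last $g$ is outside its range. The last $\log g$ has conditional density at most $CT$, and $\Lambda$ has its exact conditional law. By (1), any two values of $p$ on $\mathcal X\times B$ have ratio at most $\exp(P^C)$. This set has posterior mass at least $1/2$ and volume at most $e^{CT}P^C$, so $p\ge\exp(-P^C)$ on it. Comparing the densities of $(x,\log g)$ proves the lemma. ∎

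### C. The Lower Bound

**Proposition 4:** $t_{\rm mix}\ge P^{-C}e^\Delta$.

*Proof:* We may assume that $\Delta$ exceeds a large multiple of $\log P$. By Lemma 3(c), there are $\eta_1,\eta_2\in B$ that cannot be joined in $B$ by a path with $p\ge\theta$, where
$$\theta=e^{1-\Delta}p_*,\qquad p_*=\min\{p(\eta_1),p(\eta_2)\}.$$
Let $B_1$ be the component of $\eta_1$ in $B\cap\{p>\theta\}$, and let $B_2=B\setminus B_1$, so that $\eta_2\in B_2$. Let $B_0$ be the boundary of $B_1$ relative to $B$. On $B_0$ we have $p=\theta$.

Put $a_l(x)=\sup_{B_l}p(x,\cdot)$, and let $\pi(x)$ be the marginal density of $x$. Then
$$\min\{a_1,a_2\}\le P^Ca_0,\qquad\int a_0\,d\nu\le2n_*\theta,\qquad\pi(x)\le P^C\max\{a_1(x),a_2(x)\}.\tag{14}$$
The first bound is Lemma 4, since every path in $B$ from $B_1$ to $B_2$ meets $B_0$. The second follows from (11), by choosing a point of $B_0$ in each tile that meets it. The third follows from Lemma 3(a).

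Let $\mathcal X_1=\{a_1>a_2\}$ and $\mathcal X_2=\mathcal X\setminus\mathcal X_1$. Outside $\mathcal X_l$ we have $p(x,\eta_l)\le\min\{a_1,a_2\}$. Integrating over the tile of $\eta_l$ therefore gives
$$\pi(\mathcal X_l)\ge P^{-C}(p_*-P^C\theta)\ge P^{-C}p_*,\qquad l=1,2 .$$

Call an elementary move $x\to x'$ *upward* if it is a birth, or a coordinate update with $f(x')\ge f(x)$. By (2), such a move satisfies $p(x,\cdot)\le P^Cp(x',\cdot)$ on $B$. If it leaves $\mathcal X_l$, then (14) yields
$$\pi(x)\le P^Ca_l(x)\le P^Ca_l(x')\le P^Ca_0(x').$$
Integrate this inequality against $\nu$ and the proposal law. Use (5) for births, and symmetry of the proposal for coordinate updates. The stationary probability of an upward crossing is then at most $P^C\theta$.

The birth–death move and each coordinate update are reversible, so the same bound holds for the remaining crossings. The intermediate states of a randomly ordered sweep are stationary, and $G$ does not change $x$. By a union bound, one stationary iteration crosses between $\mathcal X_1$ and $\mathcal X_2$ with probability at most $P^C\theta$. Apply (7) to the set of smaller mass. ∎

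*Proof of Theorem 1:* Proposition 4 is the lower bound. Lemma 6 and Proposition 3 give, for every $z$,
$$\|K^{i_0+i}(z,\cdot)-\pi\|_{TV}\le\tfrac18+\exp(P^C)\big(1-P^{-C}e^{-\Delta}\big)^i,$$
which proves the upper bound.

To bound $\Delta$, let $x^\circ$ have one spike in every cell. Such configurations maximize $f$, share the same function $p(x^\circ,\cdot)$, and have $\nu$-measure at least $c^T$. By (2), on $B$,
$$c^Tp(x^\circ,\eta)\le p(\eta)\le e^{CT}\chi^Tp(x^\circ,\eta).$$
Lemmas 4 and 3(c) now give $\Delta\le CT\log P$. ∎

*Proof of Theorem 2:* Under $M_\eta$, span-preserving updates are always accepted, births into $\mathcal X$ have transition density at least $P_\eta^{-C}$, and $\chi\le P_\eta^C$. Proposition 2 and the proof of Lemma 5 therefore give
$$\operatorname{Var}_{\mu_\eta}F\le P_\eta^C\big(\|F\|^2-\|M_\eta F\|^2\big)$$
in $L^2(\mu_\eta)$, which is the norm bound.

By the proof of Lemma 6, after $P_\eta^C$ iterations the law of $x$ has $\nu$-density at most $P_\eta^{CT}$, outside an event of probability at most $1/16$. By (2), the density of $\mu_\eta$ on $\mathcal X$ is at least $P_\eta^{-CT}e^{-\omega\|y\|^2/2}$. Combining these two estimates with the norm bound gives the mixing time. ∎
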